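# Local Stable Manifolds of Sharp Smoothness for Bidirectional Discrete-Time Dynamics with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the local stable manifold theorem for bidirectional, noninvertible, discrete-time dynamics to systems driven by i.i.d. noise that fixes the origin. We assume moments of all orders and a mean-square stable linear closed loop. The noise need not be small or bounded. Let $p_*>2$ be the supremum of the $p$ for which the linear closed loop is exponentially stable in $p$-th mean. For $1\le r<p_*-1$, a $C^r$ system has a $C^r$ local stable manifold. The deterministic theorem is a special case, with $p_*=\infty$. The bound is sharp: for every linear-quadratic problem in our class with $p_*<\infty$, a small smooth change of the cost gives a stable manifold that is not $C^r$ for any $r>p_*-1$. We deduce the local solvability of the stochastic Dynamic Programming Equations. For smooth data, under positivity and growth assumptions, Al'brekht's series is asymptotic to the optimal cost through every degree below $p_*$.

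**AMS numbers:** 37D10, 93E20, 93C55, 49L20, 37H15

## 1. Introduction

Near an equilibrium of an infinite horizon control problem, one can solve the Dynamic Programming Equations (DPE) by constructing a stable manifold of the Hamiltonian dynamics. In discrete time the state runs forward and the costate runs backward. If zero is a closed loop eigenvalue, this bidirectional system is not a diffeomorphism. Navasca [Na] obtained a $C^r$ local stable manifold in that situation and applied it to the DPE. The deterministic theorem also belongs to the general theory of invariant manifolds for relations, due to McGehee and Sander [MSa], Chaperon [Ch] and Chen [Cn].

Less is known when the dynamics has multiplicative noise. The closest work is that of Krener [Kr], who extended Al'brekht's power series method [Al] to this setting. He assumes that the optimal cost and feedback have Taylor expansions, and he solves for the terms of a given degree when the noise coefficients are small enough. Jin and Judd [JJ] obtain solutions of stochastic models close to a deterministic one from the implicit function theorem. Chen and Zhang [CZ] solve infinite horizon forward-backward difference equations with Lipschitz coefficients in weighted $L^2$ spaces, given a large enough discount. For stochastic differential equations, Wang [Wa] constructs mean-square stable sets. The pathwise stable manifolds of Mohammed and Scheutzow [MSc] depend on the future of the noise, so they do not provide a feedback.

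Our main result is a stable manifold theorem for noise of any size compatible with mean-square stability, assuming moments of all orders. The manifold is nonrandom. Its smoothness is governed by the critical moment exponent $p_*$ of the linear closed loop, which is known from Kesten's work on random difference equations [Ks]. We prove the following.

- A $C^r$ bidirectional system, Hamiltonian or not, has a $C^r$ local stable manifold if $1\le r<p_*-1$ (Theorems 4.2 and 4.3). Without noise this is the theorem of [Na], for every finite $r$.
- For such $r$ and $C^{r+1}$ data, the DPE have a $C^{r+1}$ local solution. It is unique up to $O(|x|^p)$ for every $p<p_*$. Under positivity and growth assumptions it agrees to that order with the optimal cost (Theorems 7.2 and 7.3).
- If moreover the data are smooth and the closed loop noise is Gaussian and nondegenerate, the optimal cost itself is $C^s$ near zero for each $s<p_*$ (Theorem 7.4).
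- The threshold is sharp for every linear-quadratic part with $p_*<\infty$ (Theorem 7.6).

We know of no earlier result that identifies this order of smoothness. The deterministic case is recovered here and is not claimed as new.

Like [Na], we follow Kelley's contraction method [Ke]. We also use Lanford's device of contracting a ball of smooth functions in the uniform norm [La]. The new difficulty is that the closed loop matrices may expand, so there need be neither an invariant neighborhood nor a pathwise spectral gap. We replace the gap by an estimate in mean over long blocks of time.

Section 2 sets up the dynamics and Section 3 collects inequalities. Section 4 contains the stable manifold theorem. Section 5 gives two properties of the closed loop, and Section 6 shows that the manifold is Lagrangian in the Hamiltonian case. Section 7 treats the DPE and sharpness.

## 2. Nonlinear Stochastic Dynamics

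Let $w_0,w_1,\dots$ be i.i.d. with values in a Borel space. A sequence is *adapted* if its $k$-th term is a function of $w_0,\dots,w_{k-1}$. We write $E_k$ for expectation conditional on these variables, $\|\cdot\|_q$ for the $L^q$ norm, and a prime for the transpose. All data are Borel.

For noninteger $r$, $C^r$ is the Hölder class. The space $C^r_b$ consists of the functions with finite global norm $|\cdot|_{C^r}$ and uniformly continuous top derivative.

Consider the problem
$$\pi^*(x_0)=\inf E\sum_{k\ge0}l(x_k,u_k),\qquad x_{k+1}=f(x_k,u_k,w_k),\tag{2.1}$$
with $x\in\mathbb R^n$ and nonanticipating controls $u\in\mathbb R^m$. Let $1\le r<\infty$.

**(H1)** On a fixed closed ball about zero, $l$ and $f(\cdot,w)$ are $C^{r+1}$, and the $C^{r+1}$ norm of $f(\cdot,w)$ has moments of all orders. The Taylor polynomials of $f$ and $l$ at zero, of degrees one and two respectively, are
$$A(w)x+B(w)u,\qquad l_2=\tfrac12x'Qx+x'Su+\tfrac12u'Ru .$$

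With $H=(\lambda^+)'f+l$, the bidirectional Hamiltonian dynamics is
$$x^+=f(x,u,w),\qquad \lambda=E_kH_x,\qquad 0=E_kH_u.\tag{2.2}$$
Here $x=x_k$, $x^+=x_{k+1}$, $w=w_k$, and so on. Solutions are required to be adapted.

**(H2)** There is a symmetric matrix $P$ such that
$$\hat R=R+E[B'PB]>0,\qquad P=Q+E[A'PA]-K'\hat RK,$$
where $K=-\hat R^{-1}(S'+E[B'PA])$. The closed loop matrix $M=A+BK$ is mean-square stable, that is, $E|\Pi_k|^2\to0$, where
$$\Pi_k=M_{k-1}\cdots M_0,\qquad M_k=M(w_k),\qquad \Pi_0=I.$$

Hypothesis (H2) says that the Riccati equation has a stabilizing solution. It holds, for example, if $(A,B)$ is mean-square stabilizable and $l_2$ is positive definite [DK]. The matrix $M$ may be singular.

The sequence $E|\Pi_k|^p$ is submultiplicative, so we may define
$$\gamma(p)=\lim_k\,(E|\Pi_k|^p)^{1/k}=\inf_{k\ge1}\,(E|\Pi_k|^p)^{1/k},\qquad p_*=\sup\{p>0:\gamma(p)<1\}.$$
Mean-square stability means $\gamma(2)<1$. Without noise, $p_*=\infty$. For a scalar Gaussian $M$ of positive variance, however small, $\gamma(p)=E|M|^p$ and $p_*<\infty$.

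## 3. Moment and Composition Inequalities

**Lemma 3.1.** *Suppose $|M|$ has moments of all orders and $\gamma(2)<1$. Then $p_*>2$, and $\gamma(p)<1$ for $0<p<p_*$. If $p_*<\infty$, then $\gamma(p_*)=1$ and $\gamma(p)>1$ for $p>p_*$.*

**Proof.** We have $\gamma(p)<1$ exactly when $\|\Pi_k\|_p<1$ for some $k$. This condition is open in $p$ and passes to smaller $p$. It therefore defines the open interval $(0,p_*)$, which contains $2$. Hölder's inequality gives
$$\gamma(tp+(1-t)q)\le\gamma(p)^t\gamma(q)^{1-t}.$$
Interpolating $p_*$ between $p\uparrow p_*$ and $p_*+1$ gives $\gamma(p_*)\le1$, hence equality. Interpolating $p_*$ between $2$ and $p>p_*$ gives $\gamma(p)>1$. ∎

Fix an integer $d\ge1$ and $\theta\in(0,1)$. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(0+)=0$, $\omega(1)=1$, and $\omega(ct)\le c^\theta\omega(t)$ for $c\ge1$. Put
$$|\chi|_{j,\omega}=\sum_{i=0}^j\sup|D^i\chi|+\sup_{x\ne y}\frac{|D^j\chi(x)-D^j\chi(y)|}{\omega(|x-y|)}.$$
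Since $\omega(t)\ge\min(1,t)$, this norm also controls the $\omega$-seminorms of the lower derivatives. Hence $|\chi_1\chi_2|_{j,\omega}\le C|\chi_1|_{j,\omega}|\chi_2|_{j,\omega}$, with $C$ independent of $\omega$.

**Lemma 3.2.** *There is $C_0\ge1$, independent of $\omega$, such that $|DX|_{d-1,\omega}\le a$ implies*
$$|\chi\circ X|_{d,\omega}\le C_0(1+a^{d+\theta})\,|\chi|_{d,\omega}.$$

**Proof.** Each derivative of $\chi\circ X$ of order at most $d$ is a sum of terms $(D^i\chi\circ X)(D^{j_1}X,\dots,D^{j_i}X)$, with $i\le d$ and $1\le j_1,\dots,j_i\le d$. In the norm $|\cdot|_{0,\omega}$, the first factor is at most $C\max(1,a)^\theta|\chi|_{d,\omega}$. Each of the other $i$ factors is at most $Ca$. ∎

The next lemma avoids any loss of smoothness at integer orders.

**Lemma 3.3.** *Let $1\le q<\infty$, and let $\Phi(\cdot,w)\in C^d_b$ satisfy $\big\||\Phi|_{C^d}\big\|_q\le\epsilon$. Then $\big\||\Phi|_{d,\omega}\big\|_q\le4\epsilon$ for some nonrandom modulus $\omega$.*

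**Proof.** Let $o(t,w)\le2|\Phi|_{C^d}$ be the modulus of continuity of $D^d\Phi$. By dominated convergence there are $1\ge t_1>t_2>\dots\to0$ with $\|o(t_j)\|_q\le4^{-j}\epsilon$. Set
$$\omega(t)=\sum_{j\ge1}2^{-j}\min(1,t/t_j)^\theta .$$
This is a modulus, equal to $1$ for $t\ge t_1$ and at least $2^{-j}$ on $[t_{j+1},t_j]$. Thus $\sup_t o(t)/\omega(t)\le2|\Phi|_{C^d}+\sum_j2^jo(t_j)$, which has $L^q$ norm at most $3\epsilon$. ∎

## 4. Local Stable Manifold Theorem for the Bidirectional Stochastic Dynamics

### 4.1 Triangular Form of the Dynamics

Put $v=u-Kx$, $z=\lambda-Px$ and $\xi=(x,v)$, and regard $f$ and $l$ as functions of $\xi$. Completing the square by (H2), we get
$$f=Mx+Bv+F(\xi,w),\qquad l+\tfrac12E[f'Pf]=\tfrac12x'Px+\tfrac12v'\hat Rv+b(\xi).\tag{4.1}$$
Here $F$ and $b$ are $C^{r+1}$, with $F=o(|\xi|)$ and $b=o(|\xi|^2)$. Differentiating (4.1) shows that the last two equations of (2.2) are equivalent to
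$$z=b_x+E_k[(M+F_x)'z^+],\qquad 0=\hat Rv+b_v+E_k[(B+F_v)'z^+].\tag{4.2}$$

We study the more general system
$$x^+=Mx+Bv+F(\xi,w),\qquad \begin{pmatrix}z\\ v\end{pmatrix}=g(\xi)+E_k\big[(N+G(\xi,w))z^+\big],\qquad N=\begin{pmatrix}M'\\ J\end{pmatrix}.\tag{4.3}$$
In this section $M(w)$, $B(w)$, $J(w)$ are arbitrary matrices with moments of all orders and $\gamma(2)<1$. We assume
$$F(0,w)=0,\quad DF(0,w)=0,\quad g(0)=0,\quad Dg(0)=0,\quad G(0,w)=0.$$
The Hamiltonian case (4.2) corresponds to
$$J=-\hat R^{-1}B',\qquad g=\begin{pmatrix}b_x\\-\hat R^{-1}b_v\end{pmatrix},\qquad G=\begin{pmatrix}F_x'\\-\hat R^{-1}F_v'\end{pmatrix}.\tag{4.4}$$

The deterministic system of [Na] also has the form (4.3). With $\Sigma=BR^{-1}B'$ and arbitrary $C^r$ nonlinear terms $F_0,G_0$, it reads
$$x^+=Ax-\Sigma\lambda^++F_0(x,\lambda^+),\qquad \lambda=Qx+A'\lambda^++G_0(x,\lambda^+).$$
Substitute $\lambda=Px+z$. Since $I+\Sigma P$ is invertible, the first equation gives $x^+$ locally as a $C^r$ function of $(x,z^+)$, with $M=(I+\Sigma P)^{-1}A$. By the Riccati equation $P=Q+A'PM$, the second equation has linear part $z=M'z^+$. Now take $v=z^+$, $J=I$ and $G=0$.

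A graph $(z,v)=Y(x)=(\psi(x),V(x))$ is invariant for (4.3) if
$$Y(x)=g(\xi)+E\big[(N+G(\xi,w))\,\psi\big(Mx+BV(x)+F(\xi,w)\big)\big],\qquad \xi=(x,V(x)).\tag{4.5}$$

### 4.2 Cut-off Functions

Let $\rho$ be a smooth function, equal to $1$ on the unit ball and supported in the open ball of radius $2$. Suppose $F,G,g$ are $C^r$ on a fixed closed ball, with norms having moments of all orders. For small $t>0$ put
$$F_t(\xi,w)=\rho(\xi)\frac{F(t\xi,w)}{t},\qquad g_t(\xi)=\rho(\xi)\frac{g(t\xi)}{t},\qquad G_t(\xi,w)=\rho(\xi)G(t\xi,w).$$
On $|\xi|\le1$ these define the system (4.3) in the variables $(x,z,v)/t$.

For each $w$, their $C^r$ norms tend to zero with $t$. For derivatives of order at most one this follows from the conditions at the origin. Higher derivatives and Hölder seminorms acquire a positive power of $t$ under the rescaling. The norms are also bounded by a constant times the original ones. Dominated convergence gives
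$$\big\||(F_t,G_t,g_t)|_{C^r}\big\|_q\to0\quad\text{for every }q<\infty.\tag{4.6}$$

### 4.3 Stability of the Nonlinear Dynamics

Given a random map $h(\cdot,w)$, define
$$X_0(x)=x,\qquad X_{k+1}=M_kX_k+h(X_k,w_k),\qquad L\chi(x)=E\big[M'\chi(Mx+h(x,w))\big].$$

**Lemma 4.1.** *Let $s=d+\theta+1<p_*$. There are $q\ge s$, $\eta>0$, $\tau<1$ and $C$, independent of $\omega$, with the following property. If $\big\||h|_{d,\omega}\big\|_q\le\eta$, then*
$$\|\operatorname{Lip}X_k\|_s\le C\tau^k,\qquad |L^k\chi|_{d,\omega}\le C\tau^k|\chi|_{d,\omega},\qquad \sup|L^k\chi|\le C\tau^k\sup|\chi|.$$

**Proof.** By independence, $L^k\chi=E[\Pi_k'\,\chi\circ X_k]$. The last estimate follows because $\gamma(1)<1$.

Choose $k_0$ with $\|\Pi_{k_0}\|_s\le1/(8C_0)$. Put $q=s^{k_0+1}$ and $q_k=q/s^k$. Let
$$e_k=|x\mapsto X_k(x)-\Pi_kx|_{d,\omega},\qquad a_k=|\Pi_k|+e_k.$$
Then $e_0=0$ and $|DX_k|_{d-1,\omega}\le a_k$. By Lemma 3.2,
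$$e_{k+1}\le|M_k|e_k+C_0|h(\cdot,w_k)|_{d,\omega}(1+a_k^{s-1}).$$
The variable $w_k$ is independent of $e_k$ and $a_k$. Hence, for $k<k_0$,
$$\|e_{k+1}\|_{q_{k+1}}\le\|M\|_q\|e_k\|_{q_k}+C_0\eta\,(1+\|a_k\|_{q_k}^{s-1}).$$
By induction, $\|e_k\|_{q_k}\le C\eta$ for $k\le k_0$ and $\eta\le1$. Since $q_{k_0}=s$, a small $\eta$ gives $\|a_{k_0}\|_s\le1/(4C_0)$.

Lemma 3.2 bounds the operator norm of $L^k$ by
$$C_0E\big[|\Pi_k|(1+a_k^{s-1})\big]\le C_0\big(\|a_k\|_s+\|a_k\|_s^s\big).$$
So this norm and $\|\operatorname{Lip}X_k\|_s$ are bounded for $k\le k_0$, and both are at most $1/2$ at $k=k_0$. Both sequences are submultiplicative, which proves the lemma. ∎

### 4.4 The Local Stable Manifold Theorem

We begin with globally small nonlinear terms. In that case the stable manifold is unique.

**Theorem 4.2.** *Let $1\le r<p_*-1$. There are $q<\infty$, $\epsilon_0>0$, $\tau<1$ and $C$, depending only on $r$ and the law of $(M,B,J)$, with the following property. Suppose $F(\cdot,w),G(\cdot,w),g\in C^r_b$ and*
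$$\big\||(F,G,g)|_{C^r}\big\|_q\le\epsilon\le\epsilon_0.$$
*Then (4.5) has a solution $Y\in C^r_b(\mathbb R^n)$ with $Y(0)=0$, $DY(0)=0$ and $|Y|_{C^r}\le C\epsilon$. Moreover:*

*(a) The solution of (4.3) on the graph of $Y$ satisfies $\|x_k\|_{r+1}\le C\tau^k|x_0|$.*

*(b) Every adapted solution of (4.3) with $\sup_k\|z_k\|_2<\infty$ satisfies $(z_k,v_k)=Y(x_k)$ almost surely for all $k$.*

Thus the graph is exactly the set of initial values of the solutions that tend to zero in mean square.

**Proof.** If $r$ is not an integer, write $r=d+\theta$ and take $\omega(t)=\min(1,t)^\theta$. If $r=d$ is an integer, choose $\theta$ with $d+\theta+1<p_*$. In both cases take $s,q,\eta$ from Lemma 4.1. In the integer case, then take $\omega$ from Lemma 3.3. The random variable $\Lambda=|(F,G,g)|_{d,\omega}$ satisfies $\|\Lambda\|_q\le4\epsilon$. No constant below depends on $\omega$.

*The space and the map.* For $\delta\le1$ let
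$$\mathbb X=\{Y=(\psi,V):\ |Y|_{d,\omega}\le\delta,\ Y(0)=0,\ DY(0)=0\}.$$
By the Arzelà–Ascoli theorem, $\mathbb X$ is complete in the uniform norm. For $Y\in\mathbb X$ put
$$\xi_Y(x)=(x,V(x)),\qquad h_Y=BV+F\circ\xi_Y,\qquad X_Y(x)=Mx+h_Y(x).$$
Lemma 3.2 gives $|h_Y|_{d,\omega}\le|B|\delta+C\Lambda$. So Lemma 4.1 applies to $h_Y$ once $\delta$ and $\epsilon$ are below fixed bounds. Call the corresponding operator $L_Y$.

Define
$$\mathcal R_Y=\begin{pmatrix}\mathcal R^1_Y\\ \mathcal R^2_Y\end{pmatrix}=g\circ\xi_Y+E\big[(G\circ\xi_Y)(\psi\circ X_Y)\big],$$
and let $TY=(\hat\psi_Y,\hat V_Y)$, where
$$\hat\psi_Y=\sum_{k\ge0}L_Y^k\mathcal R^1_Y,\qquad \hat V_Y=E[J\,\hat\psi_Y\circ X_Y]+\mathcal R^2_Y .$$
A fixed point of $T$ solves (4.5).

*$T$ maps $\mathbb X$ into itself.* By Lemma 3.2 and Hölder's inequality,
$$|\mathcal R_Y|_{d,\omega}\le CE\Big[\Lambda\big(1+(|M|+|h_Y|_{d,\omega})^{s-1}\big)\Big]\le C\epsilon.$$
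Lemma 4.1 then bounds $\hat\psi_Y$. The same Hölder estimate, with $|J|$ in place of $\Lambda$, bounds $\hat V_Y$. We get $|TY|_{d,\omega}\le C_1\epsilon$, with $C_1$ independent of $\delta$. Take $\delta=C_1\epsilon$.

Since $X_Y(0)=0$, each of the functions $\mathcal R_Y$, $L_Y^k\mathcal R_Y^1$ and $\hat V_Y$ vanishes at zero together with its first derivative. Hence $TY\in\mathbb X$.

*$T$ is a contraction.* Let $Y,\tilde Y\in\mathbb X$ and $\Delta=\sup|Y-\tilde Y|$. Then $|X_Y-X_{\tilde Y}|\le(|B|+\Lambda)\Delta$. Elements of $\mathbb X$ are bounded by $\delta$ and are $\delta$-Lipschitz. Therefore
$$\sup|\mathcal R_Y-\mathcal R_{\tilde Y}|\le C\epsilon\Delta,\qquad \sup|(L_Y-L_{\tilde Y})\hat\psi_{\tilde Y}|\le\delta\,E\big[|M|(|B|+\Lambda)\big]\Delta\le C\epsilon\Delta.$$
We also have
$$(I-L_Y)(\hat\psi_Y-\hat\psi_{\tilde Y})=\mathcal R^1_Y-\mathcal R^1_{\tilde Y}+(L_Y-L_{\tilde Y})\hat\psi_{\tilde Y}.$$
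The last estimate of Lemma 4.1 gives $\sup|\hat\psi_Y-\hat\psi_{\tilde Y}|\le C\epsilon\Delta$. The formula for $\hat V_Y$ then gives the same bound for $\hat V_Y-\hat V_{\tilde Y}$.

For small $\epsilon$, $T$ thus has a fixed point $Y$. Lemma 4.1 gives (a), since $X_k(0)=0$ and $r+1\le s$.

*Proof of (b).* Put
$$e_k=(z_k,v_k)-Y(x_k),\qquad \zeta_k=z_k-\psi(x_k),\qquad \sigma_k=(E_k|\zeta_{k+1}|^2)^{1/2},$$
and let $Z=\sup_k\|\zeta_k\|_2<\infty$. Subtract (4.5), evaluated at $x_k$, from (4.3). Since $|x_{k+1}-X_Y(x_k,w_k)|\le(|B|+\Lambda)|e_k|$, we obtain
$$e_k=E_k[N\zeta_{k+1}]+y_k,\qquad |y_k|\le C\epsilon(|e_k|+\sigma_k).$$
For small $\epsilon$ it follows that $|e_k|\le C\sigma_k$, and so $\|y_k\|_2\le C\epsilon Z$.

Let $y_k^1$ be the first block of $y_k$. Iteration gives
$$\zeta_k=\sum_{j<i}E_k[M_k'\cdots M_{k+j-1}'\,y^1_{k+j}]+E_k[M_k'\cdots M_{k+i-1}'\,\zeta_{k+i}].$$
These matrix products are independent of $w_0,\dots,w_{k-1}$. By the conditional Cauchy–Schwarz inequality,
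$$Z\le C\epsilon Z\sum_{j\ge0}\|\Pi_j\|_2+\|\Pi_i\|_2Z.$$
Let $i\to\infty$. For small $\epsilon$ we get $Z=0$, and hence $e_k=0$. ∎

**Theorem 4.3 (Local stable manifold).** *Let $1\le r<p_*-1$. Suppose that in (4.3) the terms $F,G,g$ are $C^r$ on a fixed closed ball about zero, with norms having moments of all orders. For every small $t>0$ there is $Y=(\psi,V)\in C^r_b(\mathbb R^n)$, with $Y(0)=0$ and $DY(0)=0$, such that:*

*(a) The invariance equation (4.5) holds for $|x|\le t/2$.*

*(b) With probability at least $1-C|x_0/t|^{r+1}$, the orbit of $x^+=Mx+BV(x)+F(x,V(x),w)$ stays in $|x|\le t/2$ forever and tends to zero.*

*(c) Every adapted solution with $|\xi_k|\le t$ almost surely for all $k$, and with $\sup_k\|z_k\|_2<\infty$, lies on the graph of $Y$.*

**Proof.** By (4.6), Theorem 4.2 applies to $(F_t,G_t,g_t)$. Scale its solution back by $t$. Since $|V(x)|\le|x|$, the cut-off is inactive on the graph over $|x|\le t/2$, which gives (a). It is also inactive along the solutions in (c), which gives (c). For the cut-off orbit we have $E\sum_k|x_k|^{r+1}\le C|x_0|^{r+1}$, so Markov's inequality gives (b). ∎

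Without noise, $p_*=\infty$ and the event in (b) is certain for small $x_0$. Theorem 4.3 is then the theorem of [Na]. With noise, orbits can reach the cut-off region, so $Y$ may depend on the cut-off. Theorem 7.2 bounds this dependence at the level of the cost.

## 5. Some Properties

Assume (H1) and (H2), and write $f(\xi)$ for the random next state. For small $\xi$ we have $|f(\xi)|\le\Gamma|\xi|$, where $\Gamma(w)$ has moments of all orders. Call a function on $\mathbb R^n$ *tempered* if it is universally measurable and bounded in absolute value by a polynomial.

### 5.1 Scaling

**Lemma 5.1.** *Let $\chi$ be tempered, with $\chi=h+o(|x|^j)$ at zero, where $h$ is continuous and positively homogeneous of degree $j>0$. Then*
$$E\chi(f(\xi))=Eh(Mx+Bv)+o(|\xi|^j).$$

**Proof.** Let $t_i\downarrow0$ and $\xi_i\to\xi$. Then $t_i^{-j}\chi(f(t_i\xi_i))\to h(Mx+Bv)$ for every $w$. The convergence is dominated, because $|\chi(y)|\le C(|y|^j+|y|^\nu)$ for some $\nu\ge j$. Compactness of the unit sphere finishes the proof. ∎

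If $\chi$ is tempered and $t,p>0$, then $|\chi(y)|\le C|y|^\nu$ on $|y|>t$ for some $\nu\ge p$. Hence, on the ball in (H1),
$$E\big[|\chi(f(\xi))|\,;\,|f(\xi)|>t\big]\le C_{\chi,t,p}\,|\xi|^p.\tag{5.1}$$

### 5.2 A Maximum Principle

For $0<p<p_*$ we use a Lyapunov function of Khasminskii's type [Kh],
$$U(x)=\sum_{k\ge0}E|\Pi_kx|^p.$$
It is continuous and homogeneous of degree $p$. It satisfies $U\ge|x|^p$ and $EU(Mx)=U(x)-|x|^p$. By Lemma 5.1 there is $a>0$ such that
$$EU(f(\xi))\le U(x)-\tfrac12|x|^p\qquad\text{for small }x\text{ and }|v|\le a|x|.\tag{5.2}$$

**Lemma 5.2.** *Let $\Delta\ge0$ be tempered and continuous at zero, with $\Delta(0)=0$. If*
$$\Delta(x)\le\sup_{|v|\le a|x|}E\Delta(f(\xi))$$
*for all small $x$, then $\Delta=O(|x|^p)$.*

**Proof.** Let the hypothesis and (5.2) hold for $|x|\le t$. By (5.1), there is $c>0$ with $E[\Delta(f);|f|>t]\le c|x|^p$ for these $x$ and $|v|\le a|x|$. Put
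$$\mu=\sup_{|x|\le t}(\Delta-4cU)\in[0,\infty).$$
Then $\Delta\le\mu+4cU+\Delta\,1_{\{|x|>t\}}$ everywhere. Inserting this in the hypothesis gives
$$\Delta(x)-4cU(x)\le\mu-c|x|^p\qquad(|x|\le t).$$
So every maximizing sequence for $\mu$ tends to zero, and $\mu=0$. ∎

## 6. Lagrangian Submanifold

**Theorem 6.1.** *In Theorem 4.2, suppose the system has the Hamiltonian form (4.4), with $\hat R>0$ and $b(0)=0$. If $\epsilon$ is small enough, then $\psi=\nabla W$ for a $C^{r+1}$ function $W$ with $W(0)=0$, and*
$$W(x)=\min_v\Big\{\tfrac12v'\hat Rv+b(\xi)+EW\big(Mx+Bv+F(\xi,w)\big)\Big\}.\tag{6.1}$$
*The unique minimizer is $V(x)$. If $b\ge0$, then $W\ge0$.*

**Proof.** Let $X_k$ be the closed loop maps on the graph of $Y$. Put
$$\tilde l(x)=\tfrac12V(x)'\hat RV(x)+b(x,V(x)),\qquad W=\sum_{k\ge0}E\,\tilde l\circ X_k.$$
The function $\tilde l$ is $C^1$, is Lipschitz, and vanishes at zero. By Lemma 4.1, $W$ is $C^1$ with bounded gradient, and $W=\tilde l+EW\circ X_1$. So $\nabla W$ solves
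$$\chi=\nabla\tilde l+E[(DX_1)'\,\chi\circ X_1].$$
So does $\psi$: evaluate (4.2) on the graph, and add $(DV)'$ times its second equation to its first. Iterating the equation for the difference gives
$$|\nabla W-\psi|\le E[\operatorname{Lip}X_k]\,\sup|\nabla W-\psi|\to0 .$$

The second equation of (4.2) now says that $V(x)$ is a critical point of the expression in braces. The Hessian of that expression in $v$ is
$$\hat R+b_{vv}+E\big[(B+F_v)'D\psi\,(B+F_v)+\psi\cdot F_{vv}\big]=\hat R+O(\epsilon),$$
uniformly in $\xi$. The expression is therefore strictly convex, which proves (6.1). The last assertion follows from the series for $W$. ∎

In the original coordinates the manifold is $\lambda=\nabla(\frac12x'Px+W)$, which is Lagrangian.

## 7. Application to Dynamic Programming Equations

### 7.1 Local Solutions

The next state need not be close to zero, so even a local solution must be defined everywhere.

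**Definition 7.1.** A *local solution* of the DPE is a tempered function $\pi=\frac12x'Px+o(|x|^2)$ such that, for each small $\eta>0$,
$$\pi(x)=\inf_{|u|\le\eta}\{l(x,u)+E\pi(f(x,u,w))\}\tag{7.1}$$
on some neighborhood of zero.

By (4.1) and Lemma 5.1, the expression in braces equals
$$\tfrac12x'Px+\tfrac12v'\hat Rv+o(|\xi|^2).$$
Compare with $v=0$. For any $a>0$, once $\eta$ and $x$ are small, the infimum can be restricted to the cone $|v|\le a|x|$, and all minimizers lie in that cone.

**Theorem 7.2.** *Assume (H1) and (H2), with $1\le r<p_*-1$. There is a local solution $\pi\in C^{r+1}$ for which the infimum in (7.1) is attained at a unique point $\kappa(x)$, with $\kappa\in C^r$. The graph $\lambda=\nabla\pi(x)$, $u=\kappa(x)$ is a local stable manifold of (2.2) in the sense of Theorem 4.3. Any two local solutions, smooth or not, differ by $O(|x|^p)$ for every $p<p_*$.*

**Proof.** Use $F_t$ and $b_t(\xi)=\rho(\xi)b(t\xi)/t^2$, and define $g$ and $G$ from them by (4.4). As in Section 4.2, the $C^{r+1}$ norms of $F_t$ and $b_t$ tend to zero in every $L^q$. So Theorem 6.1 and the proof of Theorem 4.3 apply. Set
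$$\pi(x)=\tfrac12x'Px+t^2W(x/t),\qquad \kappa(x)=Kx+tV(x/t).$$
Then (4.1) and (6.1) give (7.1).

If $\pi_1$ and $\pi_2$ are local solutions, restrict both infima to the cone in (5.2). Then $\Delta=|\pi_1-\pi_2|$ satisfies the hypotheses of Lemma 5.2. ∎

Suppose (H1) holds for every $r$, and write $\mathcal Mh(x)=Eh(Mx)$. In Al'brekht's recursion, the degree $j$ term of the cost solves an equation with operator $I-\mathcal M$, whose right side is determined by lower degrees [Kr, §4]. For $3\le j<p_*$ this operator is invertible, since $\mathcal M^k$ has norm at most $E|\Pi_k|^j$ on forms of degree $j$. Taking $r=j-1$ in Theorem 7.2, we see that the recursion computes the degree $j$ Taylor polynomial of a local solution. That polynomial approximates every local solution to $o(|x|^j)$.

### 7.2 The Optimal Cost

A statement about $\pi^*$ needs some information away from the origin.

**(H3)** The functions $f$ and $l$ are defined everywhere, $l\ge0$, and $l(x,u)\ge c\min(1,|u|^2)-C|x|^2$ for some $c,C>0$. The linear-quadratic problem has optimal cost $\frac12x'Px$. The function $\pi^*$ is bounded by a polynomial.

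The condition on the linear-quadratic problem follows from (H2) if $l_2$ is positive definite. No smoothness, convexity or smallness is required away from zero.

We use the following facts about Borel problems with nonnegative cost and universally measurable policies [BS, Chapter 9]. Let $\mathcal B\pi=\inf_u\{l+E\pi(f)\}$. The optimal cost is lower semianalytic, hence universally measurable, and satisfies $\mathcal B\pi^*=\pi^*$. It lies below every lower semianalytic $\bar\pi:\mathbb R^n\to[0,\infty]$ with $\mathcal B\bar\pi\le\bar\pi$.

**Theorem 7.3.** *Assume (H1)–(H3). Then $\pi^*$ is a local solution. Hence $\pi^*-\pi=O(|x|^p)$ for every local solution $\pi$ and every $p<p_*$. If (H1) holds for every $r$, Al'brekht's series is asymptotic to $\pi^*$ through every degree $j<p_*$.*

**Proof.** *Upper bound.* Fix $2<p<p_*$, and take $\pi,\kappa$ from Theorem 7.2 with $r=1$. Since $l\ge0$, the negative part of $\pi$ satisfies $\pi^-(x)\le E\pi^-(f(x,\kappa(x),w))$ near zero. By Lemma 5.2, $\pi^-=O(|x|^p)$.

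Fix a small $t$. Define $\bar\pi=\min(\pi^*,\pi+c_1U)$ on $|x|\le t$, and $\bar\pi=\pi^*$ elsewhere. For large $c_1$ this function is nonnegative. Clearly $\mathcal B\bar\pi\le\mathcal B\pi^*=\pi^*$. Also
$$\bar\pi\le\pi+c_1U+|\pi^*-\pi|\,1_{\{|x|>t\}}.$$
For $|x|\le t$, take $u=\kappa(x)$ and use (5.1) and (5.2):
$$\mathcal B\bar\pi(x)\le\pi(x)+c_1U(x)-\tfrac{c_1}{2}|x|^p+C|x|^p.$$
Here $C$ does not depend on $c_1$. For large $c_1$ we get $\mathcal B\bar\pi\le\bar\pi$. Therefore $\pi^*\le\bar\pi\le\frac12x'Px+o(|x|^2)$.

By this bound and (H3), the infimum in $\mathcal B\pi^*(x)$ can be restricted to $|u|\le C|x|$ for small $x$. So $\pi^*$ satisfies (7.1).

*Lower bound.* Consider the lower relaxed limit, as in the theory of viscosity solutions,
$$h(x)=\liminf_{t\downarrow0,\ y\to x}t^{-2}\pi^*(ty).$$
It is nonnegative and lower semicontinuous. Let $t_i,y_i$ realize the limit, and let the control $t_iu_i$ come within $t_i^3$ of the infimum at $t_iy_i$. The $u_i$ are bounded by (H3), so we may assume $u_i\to u$. Fatou's lemma gives
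$$h(x)\ge l_2(x,u)+Eh(Ax+Bu).$$
Thus $h$ is a supersolution for the linear-quadratic problem, and $h\ge\frac12x'Px$. By compactness of the unit sphere, $\pi^*\ge\frac12x'Px-o(|x|^2)$. ∎

The next theorem concerns the model of [Kr]. Its conclusion does not involve a cut-off.

**Theorem 7.4.** *Assume (H1)–(H3). Let $f=f_0(x,u)+\sigma(x,u)w$, where $w$ is a standard Gaussian vector and $f_0,\sigma,l$ are $C^\infty$ near zero. Suppose $Mx$ has nonsingular covariance for every $x\ne0$. Then, for each $2<s<p_*$, there is a neighborhood of zero on which $\pi^*$ is $C^s$ and the optimal feedback is unique and $C^{s-1}$.*

**Proof.** Fix $s<p<p_*$ and take $\pi$ from Theorem 7.2 with $r=s-1$. By Theorem 7.3, $\Delta=\pi^*-\pi$ satisfies $|\Delta(y)|\le C(|y|^p+|y|^\nu)$ for some $\nu\ge p$. Put $\Phi(\xi)=E\Delta(f(\xi))$.

Consider the compact set $\frac12\le|x|\le2$, $|v|\le2a|x|$. There the Gaussian vector $f(t\xi)/t$ has mean and covariance that are smooth in $(t,\xi)$ up to $t=0$. The covariance is uniformly nonsingular if $a$ and $t$ are small. Now $t^{-p}\Phi(t\xi)$ is the integral of $t^{-p}\Delta(ty)$ against the density of this vector, and $|t^{-p}\Delta(ty)|\le C(|y|^p+|y|^\nu)$. Differentiating the density gives, for all $j$,
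$$|D^j\Phi(\xi)|\le C_j|\xi|^{p-j}\qquad\text{for small }\xi\text{ with }|v|<2a|x|.$$

Let $\tilde\Phi=\rho(v/(a|x|))\Phi$, extended by zero at $x=0$. It satisfies the same bounds for all small $\xi\ne0$. So it is $C^s$ near zero and is $o(|\xi|^2)$.

The function $E\pi(f)$ is also $C^s$, because $\nabla\pi-Px\in C_b^{s-1}$. Hence $\Theta=l+E\pi(f)+\tilde\Phi$ is $C^s$, with quadratic part $\frac12x'Px+\frac12v'\hat Rv$. By the implicit function theorem it has a unique local minimizer $v^*(x)=o(|x|)$, of class $C^{s-1}$.

The Bellman infimum for $\pi^*$ can be restricted to $|v|\le a|x|$, where $\tilde\Phi=\Phi$. Thus $\pi^*(x)=\Theta(x,v^*(x))$, and $\nabla\pi^*(x)=\Theta_x(x,v^*(x))$ is $C^{s-1}$. ∎

**Example 7.5.** Under (H1)–(H3) alone, $\pi^*$ need not be differentiable on any neighborhood of zero. Let $n=m=1$ and $f=wx$, where $w=2$ with probability $\alpha\in(0,\frac14)$ and $w=0$ otherwise. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. Put
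$$l=(1-\varphi(u))x^2+\varphi(u)+u^2(u-1)^2 .$$
Then $\min_ul=\min(x^2,1)$, and
$$\pi^*(x)=\sum_{k\ge0}\alpha^k\min(4^kx^2,1).$$
This function has a corner at every point $2^{-k}$.

### 7.3 Sharpness

**Theorem 7.6.** *Let the linear-quadratic data $(A,B,l_2)$ satisfy (H1) and (H2), with $p_*<\infty$. There is a smooth $\beta\ge0$, equal to $1$ for $|x|\ge1$ and $O(|x|^4)$ at zero, with the following property. For all small $\epsilon>0$, Theorems 4.2 and 6.1 apply without a cut-off to*
$$f=Ax+Bu,\qquad l=l_2+\epsilon\beta(x),$$
*and the following hold.*

*(a) There is no $s>p_*$ for which $W$ is a polynomial plus $O(|x|^s)$ at zero. In particular, the stable manifold $z=\nabla W(x)$ is not $C^r$ near zero for any $r>p_*-1$.*

*(b) If $p_*$ is an even integer, no local solution of the DPE is a polynomial plus $o(|x|^{p_*})$. In particular, the stable manifold is not $C^{p_*-1}$.*

*If $l_2$ is positive definite, then $\frac12x'Px+W$ is the optimal cost.*

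**Proof.** Here $F=0$ and $b=\epsilon\beta$, so the two theorems apply and $W\ge0$. The function $\pi=\frac12x'Px+W$ solves Bellman's equation everywhere, and $|\pi|\le C|x|^2$. If $l_2$ is positive definite, every control of finite cost has $E|x_k|^2\to0$. Summing Bellman's inequality, which is an equality for the feedback $Kx+V(x)$, then gives $\pi=\pi^*$.

*Case 1: $p_*$ is not an even integer.* Take $\beta=0$ near zero. Since $p_*>2$, we can fix $r$ and $s_0$ with
$$p_*/2<r<p_*-1,\qquad p_*<s_0<2r.$$
Both $\pi$ and $\frac12x'Px$ are local solutions. By Theorem 7.2, $W=O(|x|^p)$ for all $p<p_*$.

In particular, the Taylor polynomial of $\psi\in C^r$ at zero vanishes, so $|\psi(x)|\le C\epsilon\min(1,|x|^r)$. The same bound holds for $V=E[J\psi(Mx+BV)]$, because $|V(x)|\le|x|$.

In (6.1), the value at $v=0$ exceeds the minimum by at most $C|V(x)|^2$. Therefore
$$\epsilon\,1_{\{|x|\ge1\}}\le W-\mathcal MW+C\epsilon^2\min(1,|x|^{2r}).\tag{7.2}$$
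Let
$$\mathcal N(x)=\sum_{k\ge0}\Pr(|\Pi_kx|\ge1)\le C|x|^2.$$
Apply $\mathcal M^k$ to (7.2) and sum over $k$. Using $W\ge0$ and $\min(1,|x|^{2r})\le4^r\sum_{j\ge0}4^{-rj}1_{\{|2^jx|\ge1\}}$, we get
$$\mathcal N(x)\le\epsilon^{-1}W(x)+C\epsilon\sum_{j\ge0}4^{-rj}\mathcal N(2^jx).\tag{7.3}$$

Suppose $W$ is a polynomial plus $O(|x|^s)$ with $s>p_*$. Decrease $s$ so that $s\le s_0$ and $(p_*,s)$ contains no integer. The polynomial has no terms of degree below $p_*$. A homogeneous term of degree $p_*$ would be odd and nonnegative, hence zero. So $W=O(|x|^s)$. Since $W$ is Lipschitz, $W\le c|x|^s$ everywhere for some $c$.

For $\delta>0$, the number $Z_\delta=\sup_{|x|\ge\delta}\mathcal N(x)/|x|^s$ is finite. By (7.3),
$$Z_\delta\le c/\epsilon+C\epsilon Z_\delta\sum_{j\ge0}2^{-(2r-s_0)j}.$$
If $\epsilon$ is below a bound independent of $s$, $c$ and $\delta$, this gives $Z_\delta\le2c/\epsilon$. Letting $\delta\to0$, we obtain
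$$\Pr(|\Pi_ke|\ge y)\le\mathcal N(e/y)\le(2c/\epsilon)\,y^{-s}$$
for all $k$, all $y>0$ and all unit vectors $e$. Hence $\sup_kE|\Pi_k|^p<\infty$ for $p_*<p<s$. This contradicts Lemma 3.1 and proves (a).

*Case 2: $p_*$ is an even integer.* Take $\beta=|x|^{p_*}$ near zero. It suffices to prove (b). Suppose a local solution $\frac12x'Px+\tilde W$ has the stated expansion. Then $\tilde W=h+o(|x|^j)$, where $h$ is a form of degree $3\le j\le p_*$, and $h\ne0$ if $j<p_*$. For each $a>0$ and small $x$,
$$\tilde W(x)=\epsilon|x|^{p_*}+\inf_{|v|\le a|x|}\big\{\tfrac12v'\hat Rv+E\tilde W(Mx+Bv)\big\}.$$
Take $v=0$ for an upper bound, and drop $\frac12v'\hat Rv$ for a lower bound. Apply Lemma 5.1 and let $a\to0$.

If $j<p_*$, the result is $h=\mathcal Mh$. Then $h=\mathcal M^kh\to0$, a contradiction.

If $j=p_*$, the result is $h-\mathcal Mh=\epsilon|x|^{p_*}$. For $t<1$ close to $1$ we then have $h-t\mathcal Mh\ge\frac\epsilon2|x|^{p_*}$. Since $\gamma(p_*)=1$, we have $t^k\mathcal M^kh\to0$. Iteration gives
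$$h(x)\ge\frac\epsilon2\sum_{k\ge0}t^kE|\Pi_kx|^{p_*}.$$
Let $t\uparrow1$ and sum over a basis of $\mathbb R^n$. We find $\sum_kE|\Pi_k|^{p_*}<\infty$. This is impossible, because $E|\Pi_k|^{p_*}\ge\gamma(p_*)^k=1$. ∎

Part (a) concerns the unique stable manifold of Theorem 4.2. It does not exclude smoother graphs that are only locally invariant. When $p_*$ is not an even integer, we make no claim about the endpoint $r=p_*-1$.
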